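# An approximation scheme for multi-armed bandits with multiple plays and bounded investment load

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the discounted multi-armed bandit problem with several servers, finite Markov projects and nonnegative rewards. Call a play an investment if its reward lies below the concave envelope of the project's reward process. We show that if the discounted load of investments is at most $K$ per server, then a randomized policy earning at least $1-\varepsilon$ times the optimal reward can be computed. The computation takes $f(\varepsilon,K)$ times a fixed polynomial in the input length and $1/(1-\beta)$ operations, where $\beta$ is the discount factor. No separation of the Gittins indices is required. Projects with nonincreasing rewards make no investments, so for them the result holds for all numbers of projects and servers and all discount factors. We apply the result to the multiserver scheduling of parallel queues. The case of unbounded investment load remains open in general.

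**Key words:** Multi-armed bandits, multiple plays, Gittins index, approximation scheme

## 1 Introduction

A basic question in resource allocation is how to share $m$ identical servers among $n\ge m$ independent projects. In the Markovian model, project $i$ is a finite chain with a given initial state, and $X_i(l)$ is its state after $l$ plays. In each period the servers operate distinct projects. A project operated in state $x$ pays $r(x)\ge0$ and moves to $y$ with probability $P(x,y)$. The other projects do not move. We write $V(\pi)$ for the expected $\beta$-discounted reward of a policy $\pi$, and $V^*$ for its supremum.

For $m=1$, Gittins (1979) showed that it is optimal to operate a project whose state has the largest index

$$\nu(x)=\sup_{\tau\ge1}\frac{E_x\sum_{l<\tau}\beta^l r(X(l))}{E_x\sum_{l<\tau}\beta^l},\tag{1}$$

where $\tau$ ranges over stopping times. A problem with exponentially many states is thereby reduced to stopping problems for single projects.

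For $m>1$, Pandelis and Teneketzis (1999) proved that operating the $m$ projects of highest index is optimal when distinct index levels of different projects are separated by a factor $1/(1-\beta)$. Without separation this rule can lose a fixed fraction of $V^*$, even with nonincreasing rewards. For example, let $m=2$ and $\beta^T=1/2$. Let two projects pay 1 for $T$ plays, and let a third pay slightly less than 1 forever. The rule then earns about $6/7$ of what is obtained by starting the third project at once.

Other work gives bounds or asymptotic results. Glazebrook and Wilkinson (2000) obtained index-based policies whose loss vanishes as $\beta\to1$ with the projects held fixed. Brown and Smith (2020) and Zhang and Frazier (2022) let the numbers of projects and servers grow together. Farias and Madan (2011) and Guha and Munagala (2013) proved constant-factor guarantees for related models. Approximation schemes are known for problems in which each item is probed once (Fu et al. (2018)), and Hwang (2026) gave a quasi-polynomial scheme for scheduling Bernoulli jobs on parallel machines. We know of no approximation scheme for bandits with multiple plays when $n$ and $\beta$ are part of the input, even for two servers and nonincreasing rewards.

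In this paper we give such a scheme under one condition. The concave envelope of project $i$ (Mandelbaum (1986)) is $\bar Z_i(l)=\min_{k\le l}\nu(X_i(k))$. The *investment load* is

$$\kappa_1=\frac{1-\beta}{m}\sum_{i=1}^nE\sum_{l\ge0}\beta^l\,\mathbf 1\{r(X_i(l))<\bar Z_i(l)\}.$$

We prove that if $\kappa_1\le K$, then a policy with reward at least $(1-\varepsilon)V^*$ can be computed in $f(\varepsilon,K)\,(L/(1-\beta))^{O(1)}$ operations, where $L$ is the input length. Nonincreasing rewards give $\kappa_1=0$. In particular, the concave envelope problem analyzed by Pandelis and Teneketzis can be solved to any fixed accuracy for all finite Markov projects with nonnegative rewards, without their separation condition.

The proof borrows several devices:

- the removal of an intermediate size class, as in Sevastianov and Woeginger (1998);
- limited adaptivity and Poisson approximation, as in Bhalgat et al. (2011) and Li and Yuan (2013);
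- nested distributions, as in Pflug (2009);
- the control of a vector payoff through its linear projections, as in Blackwell (1956).

The main new step shows that arbitrarily many small Markov projects, which may be interrupted and resumed at will, can be summarized by a bounded number of additive statistics.

Section 2 treats projects of finite lifetime. Section 3 reduces the problem with bounded investment load to that case. Section 4 concerns parallel queues, and Section 5 states what remains open.

## 2 The problem with projects of finite lifetime

### 2.1 Problem formulation

Put $\alpha=\ln(1/\beta)$ and fix $K\ge1$.

**Problem P1.** Each chain is acyclic apart from an absorbing dead state $\partial$ with reward zero. Let $\zeta_i$ be the number of plays that take project $i$ to $\partial$. We assume:

(A1) $\alpha\zeta_i\le K$ on every path.

(A2) $\alpha\sum_iE\zeta_i\le Km$.

The objective is to maximize $V(\pi)$. All functions of the state used below vanish at $\partial$.

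We allow servers to idle. This does not change the problem: an idle server can operate any free project, and the outcome can be stored until the policy asks for it. Every play then occurs no later than before. A policy may also *simulate* a project, that is, draw its transitions privately and leave the server idle.

A policy is *efficient* if its construction and each of its decisions take at most $f(\varepsilon,K)(L/(1-\beta))^{c}$ operations, where $c$ is an absolute constant. The input is rational. Arithmetic operations, evaluations of $\exp$ and $\ln$, and draws of uniform random numbers each count as one operation.

We regard all paths as drawn in advance, and let $W$ be the total undiscounted reward on them. Excluding the trivial case, we scale the rewards so that $EW=1$. Suppose that no server idles while a live project waits. Then play $l=0,1,\dots$ of project $i$ occurs by time $l+\sum_{j\ne i}\zeta_j/m$. Independence and Jensen's inequality give

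$$V^*\ge e^{-2K}.\tag{2}$$

It therefore suffices to achieve additive error $O(\delta)$ for a given $\delta\in(0,1/2)$. Throughout, $O(\cdot)$ hides only absolute constants.

### 2.2 Preliminaries

We first dispose of the case of many servers. We then pass to two auxiliary problems, P2 and P3.

**Lemma 1.** *Let $A=\sum_l c(X(l))$ along one chain, where $c\ge0$. Suppose that $v(x)=E_xA\le\bar v$ for all $x$. Then*

$$E_x\sum_l\operatorname{Var}\{v(X(l+1))\mid X(l)\}=\operatorname{Var}_xA\le E_xA^2\le2\bar v\,v(x).$$

*Proof.* The equality follows from the orthogonality of the increments of the martingale $\sum_{k<l}c(X(k))+v(X(l))$. For the last inequality, take expectations in $A^2\le2\sum_lc(X(l))\sum_{k\ge l}c(X(k))$. ∎

The next lemma is a routine rounding of the usual linear relaxation (see Adelman and Mersereau (2008)).

**Lemma 2.** *If $m\ge m_0:=(K+\ln(1/\delta))/\delta^3$, then a linear program of polynomial size yields a policy with reward at least $V^*-O(\delta)$.*

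*Proof.* Let $T=\lceil\ln(1/\delta)/\alpha\rceil$. Periods $t\ge T$ contribute at most $\delta$. Since $\alpha\le K$, we have $\alpha T\le K+\ln(1/\delta)$.

For $t<T$, require only that the expected number of plays in period $t$ be at most $m$. This relaxation is a linear program in the state-action probabilities of the individual projects. Its solution gives each project a randomized rule for requesting plays.

Retain each project independently with probability $1-\delta$, and run the retained rules independently. Serve the requests of each nominal period in as few real periods as possible, using at least one.

Fix $i$, and let $Q_t$ count the requests of the other projects in nominal period $t$. Then $EQ_t\le(1-\delta)m$ and $\operatorname{Var}Q_t\le m$. Hence

$$E\lfloor Q_t/m\rfloor\le E\Big(\frac{Q_t-EQ_t}{\delta m}\Big)^2\le\frac1{\delta^2m}.$$

The plays of project $i$ are delayed by at most $\sum_{t<T}\lfloor Q_t/m\rfloor$, which is independent of that project. The delay therefore costs at most a fraction $\alpha T/(\delta^2m)\le\delta$ of its reward. ∎

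From now on $m<m_0$. We say that one problem *replaces* another if the following both hold:

- its optimal value is lower by at most $O(\delta)$;
- each of its policies can be converted, with polynomial overhead, into a policy for the other problem at a loss of $O(\delta)$.

Let $u(x)$ and $\rho(x)$ be the expected discounted and undiscounted rewards of a project operated without interruption from $x$.

**Lemma 3.** *Problem P1 is replaced by an instance satisfying (A1), (A2), $EW\le1$ and $\rho\le1/\delta$.*

*Proof.* Call $y$ rich if $\rho(y)>1/\delta$. No initial state is rich. Redirect each transition from a state $x$ to a rich state $y$ to $\partial$, add $\beta P(x,y)u(y)$ to $r(x)$, and delete the rich states. This does not increase $\rho$. It does not lower the optimal value either, because $u(y)$ bounds what any policy can earn from $y$, and the deleted part can be simulated.

Conversely, follow a policy for the new instance until some project enters a rich state. Then operate only that project, without interruption. For the analysis, credit the play that leads to a rich state with the realized discounted reward of the rest of its path. This leaves the expected reward in the new instance unchanged.

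The converted policy collects everything credited to project $i$ unless the path of another project contains a rich state. That event is independent of the path of $i$. It has probability at most $\delta$, because $\rho(X_j(l))$ is a nonnegative supermartingale for each $j$. The total loss is thus at most $\delta EW$. ∎

We work with this instance. Lemma 1 gives

$$EW^2\le5/\delta.\tag{3}$$

Suppose that every play is delayed by at most a random amount $D\le\infty$. By the Cauchy–Schwarz inequality, the loss is at most

$$E\{W\min(1,\alpha D)\}\le\big(5\delta^{-1}E\min(1,\alpha D)\big)^{1/2}.\tag{4}$$

This is $O(\delta)$ whenever $E\min(1,\alpha D)=O(\delta^3)$.

Define the *size* of a state by $s(x)=\rho(x)+\alpha E_x\zeta$. The initial sizes sum to at most $S=1+Km$. For each $\eta\in(0,1]$ we shall choose a number $\sigma(\eta)\in(0,\eta/2)$ that depends only on $\delta,K,m,\eta$. The requirements on it are (6) and (10) below.

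Put $\eta_0=1$ and $\eta_{j+1}=\sigma(\eta_j)$. The intervals $(\eta_{j+1},\eta_j]$ are disjoint. Hence there is a $j<\lceil S/\delta^3\rceil$ such that the expected sum of $\alpha+r(x)$, over all plays on all paths with $s(x)\in(\eta_{j+1},\eta_j]$, is at most $\delta^3$. Fix such a $j$ and write $\eta=\eta_j$, $\sigma=\eta_{j+1}$.

A project becomes *large* when it first visits a state of size above $\eta$, and it stays large thereafter. We use a second copy of the state space for large projects. A live project that is not large is *small* if its size is at most $\sigma$, and *medium* otherwise. Since $s(X_i(l))$ is a nonnegative supermartingale,

$$P_x\{\text{the project becomes large}\}\le s(x)/\eta,\qquad E\{\text{number of large projects}\}\le S/\eta.\tag{5}$$

**Problem P2.** This problem is obtained in two steps.

(i) Delete all medium plays and their rewards, so that a project jumps to its next state that is not medium. The initial states become random and remain independent. From now on $P$ and $\rho$ refer to the resulting chains.

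(ii) A small project operated in state $x$ moves to each small state $y$ with probability $P(x,y)$, and otherwise dies. Independently, for each large state $y$, it creates a Poisson number of new projects in state $y$, with mean $P(x,y)$.

Step (ii) preserves the expected number of visits to every state. It therefore preserves $\rho$, $EW$ and the expected number of large projects.

Inequalities (3) and (4) also remain valid. To see this, condition on the paths of the $n$ initial projects. By Lemma 1, the conditional mean of $W$ has second moment at most $1+2/\delta$. The conditional variance is that of a compound Poisson sum, and by Lemma 1 its mean is at most $2/\delta$.

**Lemma 4.** *Problem P2 replaces P1, provided that*

$$\frac S\eta\,\sigma\Big(2+\frac1{\delta\eta}\Big)\le\delta.\tag{6}$$

*Proof.* Consider step (i). An old policy can be run in the new system by simulating the deleted plays from their conditional law given the observed jump. It loses at most $\delta^3$. A new policy can be run in the old system by suspending all other work whenever a project is medium, and operating that project. The total delay satisfies $\alpha ED\le\delta^3$, so (4) applies.

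Consider step (ii). For small $x$, let $h=h(x)\le\sigma/\eta$ be the probability of a jump to a large state. Couple a Bernoulli variable $I$ and a Poisson variable $Q$, both of mean $h$, so that

$$E|I-Q|=2(h-1+e^{-h})\le h^2.$$

Independently, draw a copy $I'$ of $I$, a successor $y_0$ of $x$ conditioned not to be large, and independent successors $y_1,y_2,\dots$ conditioned to be large. Before step (ii), the play results in $y_1$ if $I=1$ and in $y_0$ otherwise. After step (ii), it results in $y_1,\dots,y_Q$, together with $y_0$ if $I'=0$. The states that occur in only one of the two outcomes have expected total $\rho$-value at most $2h\sigma+h^2/\delta$.

To run a policy for either system on the other, observe the real outcome of each play and draw the policy's outcome from this coupling. Identify the projects common to both outcomes. Simulate those seen only by the policy, together with their descendants. The policy sees a process with the correct law, and only the rewards of simulated projects are lost. By (5), the expected sum of $h(x)$ over all small plays is at most $S/\eta$. The loss is therefore bounded by the left side of (6). ∎

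Next define

$$M=\Big\lceil\frac S{\eta\delta^3}\Big\rceil,\qquad J=\Big\lceil\frac{M\ln(1/\delta)}{\delta^3}\Big\rceil,\qquad R=J+2M,\qquad H=\Big\lceil\frac{KMR}{\delta^3}\Big\rceil.$$

These numbers depend only on $\delta,K,m,\eta$. Until Section 2.4 we assume

$$\alpha\le\delta^3/(MR).\tag{7}$$

Put $\ell=\lceil\delta^3/(\alpha M)\rceil$ and $g=\lceil\delta^3/(\alpha MR)\rceil$. A *block* consists of $g$ consecutive plays of a large project, where plays after death have no effect. A large project is dead after $H$ blocks, and $\ell\le Hg$.

**Problem P3.** The projects of P2 are operated in at most $R$ rounds. A round has three stages.

(a) Small projects are operated one play at a time, adaptively, as often as the policy wishes. Their moves are observed, but the projects they create are not. Let $w$ be the number of these plays.

(b) The policy chooses a number of blocks $p_i\in\{0,\dots,H\}$ for each large project that was present at the start of the round.

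(c) The blocks are carried out, and everything that happened in the round is revealed.

The duration of the round is

$$\Delta=\max\Big\{g\max_ip_i,\ \frac{w+g\sum_ip_i}{m}\Big\}.\tag{8}$$

The round pays the rewards of its blocks, plus the total reward of stage (a) truncated at $\delta^{-2}$. The payment is discounted to the end of the round. No round is started once more than $M$ large projects, dead ones included, have appeared.

**Lemma 5.** *The optimal value of P2 exceeds that of P3 by at most $O(\delta)$.*

*Proof.* Let $\pi$ be a policy for P2. By conditioning on its random numbers, we may take it to be deterministic. We reproduce its first $J\ell$ periods in $J$ slots of length $\ell$, and keep a record of all outcomes.

We keep every large project at least $\ell$ plays ahead of its position under $\pi$. Whenever $k\ge1$ new large projects appear, initially or later, we spend an extra round to give them this lead. That round lasts at most $k(\ell+g)$.

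An *attempt* at a slot takes one round. Run $\pi$ through the slot, reading outcomes from the record whenever possible. The leads ensure that all outcomes needed from large projects are on record. Make any unrecorded small play in stage (a), and tell $\pi$ that it created no project.

If $\pi$ uses large project $i$ exactly $c_i$ times in the attempt, choose $p_i=\lceil c_i/g\rceil$. This preserves the leads. Since $c_i\le\ell$ and $w+\sum_ic_i\le m\ell$, the attempt lasts at most $\ell+Mg$.

If stage (c) reveals no new project, the attempt coincides with the true run of $\pi$, and we go on to the next slot. Otherwise we spend an extra round and attempt the same slot again with the enlarged record.

Suppose that the paths drawn in advance contain at most $M$ large projects. By (5), this fails with probability at most $\delta^3$. There are then at most $M$ failed attempts and $M$ extra rounds, so $R$ rounds suffice. A play that $\pi$ makes at time $t<J\ell$ is paid by time

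$$(\lfloor t/\ell\rfloor+1+M)(\ell+Mg)+M(\ell+g)\le t+3M\ell+RMg\le t+8\delta^3/\alpha,$$

where the last step uses (7).

By (4), the delay and the exceptional event together cost $O(\delta)$. Periods from $J\ell$ on contribute at most $\beta^{J\ell}\le\delta$. The truncation costs at most $E(W-\delta^{-2})^+\le\delta^2EW^2\le5\delta$. ∎

### 2.3 Solution of problem P3

We summarize the large projects by types and the small projects by a vector of bounded dimension. Put

$$C_1=R(\delta^{-2}+MH/\delta),\qquad\gamma=\delta/(2RMHC_1).$$

**Types.** Let $\Theta_0$ consist of one absorbing type with reward zero. An element of $\Theta_j$ is a pair. Its first entry is a multiple of $\gamma$ in $[0,1/\delta]$. Its second entry belongs to a fixed finite set of distributions on $\Theta_{j-1}$ that is $\gamma$-dense in total variation.

The $j$-type of a large state is defined recursively by rounding two quantities: the expected reward of the next block, and the law of the $(j-1)$-type after that block. The type of a project that has received $k$ blocks is the $(H-k)^+$-type of its state. The disjoint union $\Theta$ of $\Theta_0,\dots,\Theta_H$ is itself a Markov chain with rewards, which we call the *type chain*.

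**Statistics.** For a small state $x$, define

$$a(x)=\big(\alpha,\ r(x),\ (h_\theta(x))_{\theta\in\Theta}\big),$$

where $h_\theta(x)$ is the mean number of projects of type $\theta$ created by one play at $x$. Let $A$ be the sum of $\|a\|_1$ along the remaining path of a small project, and put $b(x)=E_xA$. By (5), we have $b\le\bar\sigma:=2\sigma/\eta$, and the expected sum of $b$ over the initial small projects is at most $\bar S:=2S/\eta$. Put

$$C_2=R(1+C_1+C_1|\Theta|),\qquad\xi=\delta/(RC_2\bar S).$$

We define vectors $\varphi_k(x)$ of dimension $N_k$ by backward induction, starting from $N_{R+1}=0$. For a stopping time $\tau\ge0$ of one small project, let

$$Y_\tau=\Big(\sum_{l<\tau}a(X(l)),\ \varphi_{k+1}(X(\tau))\Big).$$

Let $\Omega_k$ be a finite subset of the unit $\ell_1$-ball of this dimension that is $\xi$-dense in the $\ell_1$-norm. For $\omega\in\Omega_k$, let $\tau_\omega$ be a stopping rule that maximizes $E_x\{\omega\cdot Y_\tau\}$ for every $x$ and stops at death. Define

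$$\varphi_k^\omega(x)=E_xY_{\tau_\omega},\qquad\varphi_k(x)=(\varphi_k^\omega(x))_{\omega\in\Omega_k}.$$

By induction, every coordinate of $Y_\tau$ lies between zero and

$$\sum_{l<\tau}\|a(X(l))\|_1+b(X(\tau))=E\{A\mid\mathscr F_\tau\},\tag{9}$$

and every coordinate of $\varphi_k(x)$ lies in $[0,b(x)]$.

The dimensions $N_k=|\Omega_k|(2+|\Theta|+N_{k+1})$ do not depend on $\sigma$. We can therefore fix $\sigma=\sigma(\eta)$ so that (6) holds and

$$RC_2\,(N_1\bar\sigma\bar S)^{1/2}\le\delta^3.\tag{10}$$

Suppose that round $k$ starts with the small projects in states $x_i$. Write $\Phi=(\Phi^\omega)_\omega=\sum_i\varphi_k(x_i)$ and $B=\sum_ib(x_i)$. Let $Y=(z,\Psi)$, where $z$ is the sum of $a$ over the plays of stage (a), and $\Psi$ is the sum of $\varphi_{k+1}$ over the resulting states. The next lemma shows that coordination among small projects during a round is of almost no use.

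**Lemma 6.** *Condition on the history at the start of round $k$.*

*(i) Under every policy,*

$$E\operatorname{dist}_\infty\big(Y,\operatorname{conv}\{\Phi^\omega\}\big)\le2\xi B+5(N_1\bar\sigma B)^{1/2}.$$

*(ii) Suppose that each small project independently draws $\omega$ from a distribution $q$ and is operated until $\tau_\omega$. Let $\tau_i$ be the number of plays of project $i$. Then both $E\|Y-\sum_\omega q_\omega\Phi^\omega\|_\infty$ and $E\max_i\alpha\tau_i$ are at most $(2N_1\bar\sigma B)^{1/2}$.*

*Proof.* (i) Fix $\omega=(\omega',\omega'')\in\Omega_k$. The optimal stopping value $v(x)=\omega\cdot\varphi_k^\omega(x)$ satisfies

$$v\ge\omega''\cdot\varphi_{k+1},\qquad v\ge\omega'\cdot a+Pv,\qquad|v|\le b,$$

where $P$ is the kernel of a small project in P2. Summing over the plays of stage (a) gives

$$\omega\cdot Y\le\omega\cdot\Phi^\omega+\mathscr M_\omega,\qquad\mathscr M_\omega=\sum_{\text{plays }x\to y}\big(v(y)-Pv(x)\big).$$

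The sum $\mathscr M_\omega$ is a stopped martingale. Its second moment is at most the expected sum of the conditional variances of $v$ along the complete paths of all small projects.

Both $b$ and $v+b$ have the form required in Lemma 1, because

$$(v+b)-P(v+b)\ge\omega'\cdot a+\|a\|_1\ge0.$$

Moreover, $0\le v+b\le2b\le2\bar\sigma$. Writing $v=(v+b)-b$, we obtain

$$E\mathscr M_\omega^2\le2(8\bar\sigma B)+2(2\bar\sigma B)=20\bar\sigma B.$$

Since $|\Omega_k|\le N_1$, it follows that $E\max_\omega|\mathscr M_\omega|\le5(N_1\bar\sigma B)^{1/2}$.

Let $\mathscr C=\operatorname{conv}\{\Phi^\omega\}$. By duality and the density of $\Omega_k$,

$$\operatorname{dist}_\infty(Y,\mathscr C)=\max_{\|\omega\|_1\le1}\Big(\omega\cdot Y-\max_{y\in\mathscr C}\omega\cdot y\Big)\le\max_{\omega\in\Omega_k}|\mathscr M_\omega|+\xi(\|Y\|_\infty+B).$$

The sum over projects of the left side of (9) is a martingale under every policy. Hence $E\|Y\|_\infty\le B$, which proves (i).

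(ii) Here $Y$ is a sum of independent vectors, and its mean is $\sum_\omega q_\omega\Phi^\omega$. By (9) and Lemma 1, each coordinate of the $i$th vector has second moment at most $2\bar\sigma b(x_i)$. Summing variances over projects and coordinates gives the first bound. One of the coordinates is $\alpha\tau_i$, so $\max_i\tau_i^2\le\sum_i\tau_i^2$ gives the second. ∎

We now define a dynamic program whose state is a list $c$ of types together with a vector $\Phi\ge0$. Set $F_{R+1}=0$, and set $F_k(c,\cdot)=0$ if $c$ has more than $M$ entries. Otherwise let

$$F_k(c,\Phi)=\max_{p,q}\,G_k\Big(c,p,\sum_\omega q_\omega\Phi^\omega\Big),\tag{11}$$

where $p$ ranges over block allocations and $q$ over distributions on $\Omega_k$. For $z=(z_{\rm time},z_{\rm rew},(z_\theta))$, the function $G_k$ is

$$G_k(c,p,(z,\Psi))=\beta^{\Delta}\,E\big\{\min(z_{\rm rew},\delta^{-2})+\Gamma+F_{k+1}(c',\Psi)\big\}.$$

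Here $\Delta$ is given by (8) with $w=z_{\rm time}/\alpha$. The $i$th entry of $c$ makes $p_i$ steps of the type chain, and $\Gamma$ is the total reward of these steps. The list $c'$ consists of the resulting types and, for each $\theta$, an independent Poisson number of new entries $\theta$ with mean $z_\theta$.

All these functions take values in $[0,C_1]$. They are $C_2$-Lipschitz in their vector argument for the maximum norm. Indeed, each round adds to the Lipschitz constant at most $C_1$ through $z_{\rm time}$, 1 through $z_{\rm rew}$, and $C_1$ through each Poisson mean.

Consequently, (11) can be solved to any fixed accuracy by restricting $q$ to a finite grid at every level of the recursion. The number of operations depends only on $\delta,K,m$. Let $\hat\pi$ be the following policy. At the start of round $k$ it finds a pair $(p,q)$ that attains (11) within $\delta/R$. It then operates the small projects as in Lemma 6(ii) and allocates the blocks $p$.

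**Lemma 7.** *The policy $\hat\pi$ is within $O(\delta)$ of optimal for P3.*

*Proof.* Consider any policy. Let $(c_k,\Phi_k)$ be the summary at the start of round $k$, let $t_k$ be the time at which that round ends, and let $\mathscr R_k$ be its payment. Put $t_0=0$.

Condition on the history through stage (b). The numbers of new projects of the various types are independent Poisson variables with means $z_\theta$. At most $MH$ blocks are carried out. The types they produce can be coupled with the type chain, with failure probability at most $MH\gamma$. Rounding the expected block rewards changes their sum by at most $MH\gamma$. Hence the conditional expectation of

$$\beta^{t_k-t_{k-1}}\big(\mathscr R_k+F_{k+1}(c_{k+1},\Phi_{k+1})\big)$$

differs from $G_k(c_k,p,Y)$ by at most $MH\gamma(1+C_1)\le\delta/R$.

In every round $EB\le\bar S$. Lemma 6(i), the Lipschitz bound, the choice of $\xi$ and (10) therefore give

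$$E\big\{\beta^{t_k}\big(\mathscr R_k+F_{k+1}(c_{k+1},\Phi_{k+1})\big)\big\}\le E\big\{\beta^{t_{k-1}}F_k(c_k,\Phi_k)\big\}+O(\delta/R).$$

For $\hat\pi$, Lemma 6(ii) gives the reverse inequality up to $O(\delta/R)$. Summing over $k$ shows that every policy earns at most $EF_1(c_1,\Phi_1)+O(\delta)$, while $\hat\pi$ earns at least $EF_1(c_1,\Phi_1)-O(\delta)$. ∎

### 2.4 The approximation scheme

**Theorem 1.** *For every $\varepsilon>0$ and $K\ge1$, every instance of P1 has an efficient policy with reward at least $(1-\varepsilon)V^*$.*

*Proof.* Take $\delta$ to be a sufficiently small absolute multiple of $\varepsilon e^{-2K}$. By (2), additive error $O(\delta)$ suffices. Lemma 2 covers $m\ge m_0$. For $m<m_0$, apply Lemma 3 and find $\eta$, which belongs to a finite list determined by $\delta,K,m$.

*Case 1. Inequality (7) fails.* Then $\alpha$ is bounded below in terms of $\delta$ and $K$. By (A2), the number of live projects is bounded, and so is the number of actions. By Lemma 3, the rewards are bounded.

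We use the sparse sampling theorem of Kearns et al. (2002). For a discounted Markov decision process whose transitions can be sampled, it provides a randomized policy within $\delta$ of optimal. The number of samples and operations per decision depends only on $\delta$ and on upper bounds for the number of actions, the rewards and $1/(1-\beta)$. This policy is therefore efficient.

*Case 2. Inequality (7) holds.* By Lemmas 3–5 and 7, it suffices to carry out $\hat\pi$ on the $m$ servers of P2 at a loss of $O(\delta)$.

At the start of a round, $\hat\pi$ knows $p$ and the mean $\bar w$ of $w$. Let $\bar\Delta$ be (8) with $\bar w$ in place of $w$. Place the block plays in the next $\lceil\bar\Delta\rceil$ periods by the wrap-around rule of McNaughton (1959): list the projects and fill the servers one after another. No project is scheduled twice in one period, because $gp_i\le\bar\Delta$. Use all remaining capacity for small projects that have not yet stopped, and continue until the round is complete.

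As long as small work remains, each period either uses all $m$ servers or advances every unfinished small project. The round thus lasts at most

$$\max\Big\{\lceil\bar\Delta\rceil,\ \frac{w+g\sum_ip_i}m+\max_i\tau_i\Big\}\le\Delta+|w-\bar w|+\max_i\tau_i+1.$$

By Lemma 6(ii), (7) and (10), the total excess $D$ over all rounds satisfies $\alpha ED=O(\delta^3)$. By (4), the loss is $O(\delta)$.

Finally, the sizes, the modified kernels, the types and the boundedly many stopping rules are all computed by backward induction on single acyclic chains. The resulting policy is therefore efficient. ∎

### 2.5 Discussion

With one server, a project enters the allocation decision through one number obtained from a stopping problem. In (11), a small project enters through a vector obtained from boundedly many stopping problems, and the decision depends only on the sum of these vectors. The vector describes the reward and the work that the project can supply. It also describes the large projects it may produce and the options it leaves for later rounds.

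The gap between $\sigma$ and $\eta$ prevents a circular choice of constants. The dimension of the statistic is determined by $\eta$, while its fluctuations are controlled by $\sigma$. Condition (A2) provides such a gap, and it makes the deletion of all medium plays affordable.

## 3 The problem with bounded investment load

### 3.1 Problem formulation

We return to arbitrary finite chains with nonnegative rewards. It costs little to prove a slightly more general result than the one stated in Section 1. For an integer $d\ge1$, let $\nu_d(x)$ be defined by (1) with the restriction $\tau\le d$, so that $\nu_1=r$. Put

$$\kappa_d=\frac{1-\beta}m\sum_{i=1}^nE\sum_{l\ge0}\beta^l\,\mathbf 1\{\nu_d(X_i(l))<\bar Z_i(l)\}.$$

Thus $\kappa_d$ counts only those plays from which the rate of the concave envelope cannot be attained within $d$ steps.

**Problem P4.** Maximize $V(\pi)$ for projects that satisfy the following condition:

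(R) $\kappa_d\le K$.

### 3.2 The approximation scheme

We first remove the bound on lifetimes. Let $\zeta_i\le\infty$ be the number of plays until project $i$ enters an absorbing state of reward zero.

**Lemma 8.** *If $\sum_iE(1-\beta^{\zeta_i})\le Km$, then there is an efficient policy with reward at least $(1-\varepsilon)V^*$.*

*Proof.* Assume $\varepsilon<1/2$, and write $u_i=u(X_i(0))$. At most $m$ projects are started in each period, so $V^*$ is at most $1/(1-\beta)$ times the sum of the $m$ largest $u_i$. If $\beta\le\varepsilon$, it suffices to operate those $m$ projects forever. We may therefore assume $\alpha\le\ln(1/\varepsilon)$.

We next bound $\sum_iu_i$. Retain each project with probability $1/(2K)$ and assign it to a uniformly chosen server. Let each server run its projects to absorption in a fixed order. A retained project starts at an expected discount factor of at least

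$$\prod_j\Big(1-\frac{E(1-\beta^{\zeta_j})}{2Km}\Big)\ge\frac12.$$

Hence $\sum_iu_i\le4KV^*$.

Let $T_0=\lceil\ln(4K/\varepsilon)/\alpha\rceil$ and $T=\lceil T_0/\varepsilon\rceil$. Add a play counter to each state. Let each project die after its $T$th play, and let that play pay $u(x)$ instead of $r(x)$. This preserves $u$ and does not lower the optimal value.

The product $\alpha T$ is bounded in terms of $\varepsilon$ and $K$, and

$$\alpha\min(\zeta_i,T)\le(1+\alpha T)(1-\beta^{\zeta_i}).$$

Theorem 1 therefore applies to the truncated instance. It gives a policy $\pi'$ with reward $V'\ge(1-\varepsilon)V^*$ in that instance.

Follow $\pi'$ for the first $T-1$ periods, during which no modified reward is paid. Call a project *punctual* if it was idle in fewer than $T_0$ of these periods. There are at most $m(T-1)/(T-T_0)\le m/(1-\varepsilon)$ punctual projects. Choose $m$ of them uniformly at random, or all of them if there are fewer, and operate them forever. This earns at least a fraction $1-\varepsilon$ of what $\pi'$ subsequently earns from punctual projects.

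Every later play of any other project is delayed by at least $T_0$ periods. Such plays contribute at most $\beta^{T_0}\sum_iu_i\le\varepsilon V^*$ to $V'$. Our policy thus earns at least $(1-3\varepsilon)V^*$, and it remains to rescale $\varepsilon$. ∎

Condition (R) does not bound the total amount of work. To bound it, we cut the projects off at a suitable index level and replace everything below that level by a constant reward. A random reserve of projects then supplies this constant reward.

**Theorem 2.** *For every $\varepsilon>0$ and $K\ge1$, every instance with $\kappa_d\le K$ has an efficient policy $\pi$ such that*

$$V(\pi)\ge(\beta^{d-1}-\varepsilon)V^*.$$

*In particular, $V(\pi)\ge(1-\varepsilon)V^*$ if $\kappa_1\le K$.*

*Proof.* We may assume $\varepsilon<\beta^{d-1}$. Put $\delta=\varepsilon/(4K)$ and $K'=\ln(4/\varepsilon)/\delta$. Let $\tau_i(\lambda)$ be the first $l$ with $\nu(X_i(l))\le\lambda$. Among zero and the indices of all states, choose the smallest $\lambda$ such that

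$$\sum_iE(1-\beta^{\tau_i(\lambda)})\le K'm.$$

The largest index satisfies this inequality, so $\lambda$ exists.

Form an auxiliary instance in which project $i$ dies at $\tau_i(\lambda)$, and add $m$ *standard* projects that pay $\lambda$ forever. Let $V^+$ be its optimal value. We claim that

$$V^+\ge\max\{V^*,\ m\lambda/(1-\beta)\}.\tag{12}$$

The second bound is clear. For the first, we use the retirement argument of Whittle (1980). Let

$$v(x)=\sup_{\tau\ge0}E_x\sum_{l<\tau}\beta^l\big(r(X(l))-\lambda\big).$$

Then $v\ge0$ and $v\ge r-\lambda+\beta Pv$, and $v(x)=0$ whenever $\nu(x)\le\lambda$. Under any policy, a project's accumulated discounted excess over $\lambda$, plus $\beta^t$ times its current value of $v$, is a bounded supermartingale. Hence its plays from $\tau_i(\lambda)$ on have nonpositive expected excess. Simulating these plays and operating standard projects in their place proves (12).

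Lemma 8, applied with the constant $K'+1$, gives an efficient policy $\pi^+$ for the auxiliary instance with reward at least $(1-\varepsilon/4)V^+$. If $\lambda=0$, we are done. Otherwise let $\tau_i^-$ be the first $l$ with $\nu(X_i(l))<\lambda$. By the minimality of $\lambda$,

$$\sum_iE(1-\beta^{\tau_i^-})>K'm.\tag{13}$$

Place each project in the *reserve* independently with probability $\delta$, and assign each reserve project to one of $m$ *streams* uniformly at random. A stream runs its projects in a fixed order, each until $\tau_i^-$. It pays nothing after it is exhausted.

The policy $\pi$ runs $\pi^+$ with independent simulated copies in place of the reserve projects. Whenever $\pi^+$ operates standard project $j$, the policy $\pi$ advances stream $j$. The run of $\pi^+$ is independent of the reserve and of the streams. In particular, $\pi$ collects a fraction $1-\delta$ of what $\pi^+$ earns from the nonstandard projects.

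Fix a stream, and let $Z(0),Z(1),\dots$ be its rewards. For the analysis we divide its plays into segments of length at most $d$.

- Suppose that a segment starts at a state $x$ with $\nu_d(x)\ge\lambda$. End it at a stopping time in $\{1,\dots,d\}$ whose expected discounted excess over $\lambda$ is nonnegative. We may stop no later than $\tau_i^-$, because continuing from a state of index below $\lambda$ has nonpositive excess.
- In every other case, including that of an exhausted stream, the segment is a single play, which we call *bad*.

A bad play of project $i$ has $\nu_d<\lambda\le\bar Z_i$, so it is counted in $\kappa_d$. Its position in the stream is at least its position in the project. Also, by (13), the total length $\Lambda$ of the stream satisfies

$$E\beta^\Lambda=\prod_i\Big(1-\frac\delta mE(1-\beta^{\tau_i^-})\Big)\le e^{-\delta K'}=\frac\varepsilon4.$$

It follows that

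$$E\sum_l\beta^l\,\mathbf 1\{l\text{ is bad}\}\le\frac{\delta K+\varepsilon/4}{1-\beta}=\frac{\varepsilon/2}{1-\beta}.\tag{14}$$

Add $\lambda$ to the reward of each bad play. Every segment then has nonnegative conditional expected excess. The segments that start before position $(k-d+1)^+$ lie within the first $k$ plays, and rewards are nonnegative. The first $k$ augmented rewards therefore have expected discounted sum at least $\lambda\sum_{l<(k-d+1)^+}\beta^l$. Together with (14), this gives

$$\sum_{l<k}\beta^l\big(\lambda-EZ(l)\big)\le\frac{\lambda\,(1-\beta^{d-1}+\varepsilon/2)}{1-\beta}\qquad\text{for all }k.\tag{15}$$

Let $t_0<t_1<\cdots$ be the times at which the stream is advanced. The weights $\beta^{t_l-l}$, taken as zero for plays that never occur, are nonincreasing, lie in $[0,1]$, and are independent of the stream. Summation by parts shows that the right side of (15) also bounds $E\sum_l\beta^{t_l}(\lambda-Z(l))$.

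Summing over the $m$ streams and using (12), we obtain

$$V(\pi)\ge(1-\delta)(1-\varepsilon/4)V^+-(1-\beta^{d-1}+\varepsilon/2)V^+\ge(\beta^{d-1}-\varepsilon)V^*.\qquad∎$$

**Corollary 1.** *Suppose that the rewards of every project are nonincreasing along every path. Then, for all $n$, $m$ and $\beta$, a policy with reward at least $(1-\varepsilon)V^*$ can be constructed and run with $f(\varepsilon)(L/(1-\beta))^{O(1)}$ operations per period.*

*Proof.* Here $\nu=r$, so $\bar Z_i(l)=r(X_i(l))$ and $\kappa_1=0$. ∎

For any finite project, the pair $(X_i(l),\bar Z_i(l))$ is a Markov chain with at most quadratically many states. Corollary 1 therefore covers the problem in which all rewards are replaced by their concave envelopes.

## 4 An application: Parallel queues served by several servers

Consider the model of Pandelis and Teneketzis (1999, Section 4). Queue $j$ holds finitely many customers with i.i.d. service times and holding cost $h_j$. There are no arrivals, service may be preempted, and a queue can use only one server at a time. A completion in period $t-1$ saves $\beta^th_j/(1-\beta)$ in discounted holding cost. The objective is to maximize the expected total saving.

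Let each service distribution be given by a finite list of hazard rates, the last of which is repeated. A queue is then a finite project whose state records the number of customers and the attained service. Its reward is $\beta h_j/(1-\beta)$ times the current hazard rate. The number of customers counts toward the input length.

**Corollary 2.** *An efficient policy attains at least $1-\varepsilon$ times the optimal saving in each of the following cases.*

*(i) All service times are geometric.*

*(ii) Every queue holds one customer, whose hazard rate is nonincreasing.*

*(iii) The hazard rates are arbitrary, and the expected total work is at most $Km/(1-\beta)$.*

*If the hazard rates are nondecreasing and all service times are at most $d$, then an efficient policy attains at least $\beta^{d-1}-\varepsilon$ times the optimal saving, whatever the total work.*

*Proof.* In cases (i) and (ii) the rewards are nonincreasing. In case (iii), an empty queue makes no investments, so $\kappa_1\le K$.

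For the last statement, let $S_j$ be the expectation of $\beta$ raised to a service time of queue $j$. With nondecreasing hazard rates, the concave envelope of a nonempty queue equals $h_jS_j/(1-S_j)$ (Pandelis and Teneketzis (1999), equation (25)). The residual service time is at most $d$ and is stochastically no larger than a full service time. Serving until the next completion therefore attains at least this rate, so $\kappa_d=0$. ∎

These guarantees require no relation among the holding costs or the service rates. They concern the saving, and we do not claim the same relative error for the remaining holding cost.

## 5 Conclusions

For finite Markov projects with nonnegative rewards and bounded investment load, the bandit problem with multiple plays can be solved to any fixed relative accuracy in time polynomial in the input length and $1/(1-\beta)$. This includes all projects with nonincreasing rewards. The role of the Gittins index is taken by a bounded family of statistics, each computed from a single project.

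The result has two limitations. First, the function $f$ given by the proof grows faster than any tower of exponentials of fixed height, so the scheme is not a practical algorithm. Second, we have not removed condition (R). It is used only in (14), to show that abundant projects can be interrupted at little cost. We do not know whether an approximation scheme exists when long investments alone overload the servers.
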